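# The height of an estimated Polya frequency function$_2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the maximum of the log-concave maximum likelihood estimator on $\mathbb R^d$ with the maximum of the sampled density. For $d\ge4$, the worst-case relative excess has exact order $n^{-2/(3d+1)}$. The upper bound holds for every bounded density, log-concave or not. Over log-concave densities, the maximum can be estimated at rate $n^{-1/(d+2)}$, up to logarithms, and no faster. Maximum likelihood attains this rate, up to logarithms, if and only if $d\le3$.

## 1. Introduction

Shape-restricted likelihood estimators have a long record of trouble at the mode. The Grenander estimator, for instance, overshoots there by a random factor [18]. Pal, Woodroofe and Meyer [16] worked with Polya frequency functions of order two, that is, log-concave densities, and proved that the non-parametric maximum likelihood estimator [NPMLE] stays bounded with probability one. They also found a sharp peak in their estimate of a stellar velocity distribution, and blamed the method for it. The corner is easily explained, since the logarithm of the NPMLE is piecewise linear. We ask whether the *height* of the peak can be an artifact too. By how much can it exceed the true height, and is the excess larger than the error that every estimator must make?

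The answer depends on the dimension. Let $M$ and $\hat M$ be the maxima of the density and of the NPMLE, and let

$$r=r_n=\begin{cases}(\log n/n)^{1/(d+2)},& d\le 2,\\ (\log^2 n/n)^{1/5},& d=3,\\ n^{-2/(3d+1)},& d\ge4.\end{cases}$$

Section 2 collects the properties of the NPMLE that we need. Section 3 shows that $\hat M\le(1+Cr)M$ for every bounded density, and gives the reverse bound, up to logarithms, for every log-concave one. Section 4 shows that the excess can be of order $r$ when $d\ge4$. Section 5 shows that a simple estimator then does better by a power of $n$.

Boundedness of $\hat M$ was extended to $\mathbb R^d$ in [7], and [6] gives a finite-sample bound on $\hat M/M$ that is polynomial in $n$. On the line, [9] and [1] give uniform rates and limit laws inside the support, and [5] treats the minimum of a convex regression function. Our bounds are uniform over the whole class, so the mode may lie on the boundary of the support, which is where the exponent $2/(3d+1)$ arises. In Hellinger distance, the NPMLE is minimax up to logarithms in every dimension [13, 14]. The closest negative result is the suboptimality of convex least squares for $d\ge5$ in [15], which concerns a global loss and has a different cause.

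## 2. The NPMLE

Let $X_1,\dots,X_n$ be a sample from a distribution $P$ on $\mathbb R^d$ whose density $f$ has $M=\operatorname{ess\,sup}f<\infty$. Write $P_n$ for the empirical distribution, $S_n$ for the convex hull of the sample, and $|K|$ for volume. Log-concave densities are taken upper semicontinuous. For $n>d$ the NPMLE $\hat f=e^u$ exists, is unique and is affine equivariant. The concave function $u$ is continuous on $S_n$ and equals $-\infty$ elsewhere [8, 10].

Call a bounded function $\Delta$ *admissible* if $u+\Delta$ is concave on $S_n$. Comparing $\hat f$ with the density proportional to $e^{u+t\Delta}$ and letting $t\downarrow0$ gives the familiar inequality [9, 10]

$$P_n\Delta\le\int\Delta\hat f,\qquad\text{or equivalently}\qquad \int\Delta(f-\hat f)\le(P-P_n)\Delta. \tag{2.1}$$

We use two facts about volumes. For a log-concave density $g$, let $K_s=\{g\ge e^{-s}\max g\}$. Concavity gives $|K_t|\le(t/s)^d|K_s|$ for $t\ge s$, while $\max g\int_0^\infty e^{-t}|K_t|\,dt=1$. So, for some $c=c(d)>0$,

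$$cs^d\le |K_s|\max g\le e,\qquad 0<s\le1. \tag{2.2}$$

Next, if $w\ge0$ is concave on a bounded convex set $K$, then comparison with a cone gives

$$\int_Kw\ge \frac{|K|\sup w}{d+1}. \tag{2.3}$$

Now let $w_s=(u-\log\hat M+s)_+$. Cutting off the top of $u$ preserves concavity, so $-w_s$ is admissible and

$$e^{-s}\hat M\int w_s\le P_nw_s. \tag{2.4}$$

If $P$ has a first moment, the same argument applies to its log-concave projection [10], with $P$ in place of $P_n$. Since $Pw_s\le M\int w_s$ for every $s>0$, *log-concave projection never raises the maximum of a density.* (For a different projection on the line, compare [11, Proposition 9].) Any excess height therefore comes from sampling.

## 3. Rates of convergence

This section establishes the following. *If $f$ is bounded, then $\hat M/M\le1+Cr$ with high probability. If $f$ is log-concave, then also $\hat M/M\ge1-Lr$ with high probability.*

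Throughout, $n$ is large. The positive constants $c,C$ depend only on $d$ and on parameters declared fixed, and $L$ denotes a factor $C(\log n)^C$. All three may change from line to line. High probability means probability at least $1-Cn^{-2}$.

Let $\lambda_n=\log n$, $\log^2n$ or $1$ according as $d\le2$, $d=3$ or $d\ge4$. Put

$$\beta=\min\Big\{\frac12,\frac2{d+1}\Big\},\quad \epsilon(m)=\Big(\frac{\lambda_n}{nm}\Big)^\beta,\quad m_0=\frac{\log^5n}{n},\quad D(m)=m\epsilon(m)+m_0.$$

Then $D$ is increasing, $d\beta<2$, and

$$\epsilon(m)=r\,(r^d/m)^\beta,\qquad m_0\le n^{-c}r^{d+1},\qquad \min\{1,D(m)/m\}\le L\epsilon(m). \tag{3.1}$$

For a box $B$, let $\mathcal G(B)$ be the class of concave functions on $B$ that are bounded by one and become 1-Lipschitz when $B$ is rescaled to the unit cube.

**Lemma 1.** *Fix $k$. Let $B$ be a convex body with $m=M|B|\le n$. Each of the following holds with probability at least $1-n^{-k}$.*

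*(a) $|(P_n-P)K|\le CD(m)$ for all convex $K\subset B$.*

*(b) If $d\ge4$, $B$ is a box, $m\ge m_0$, and $A\subset B$ is a given Borel set, then $|(P_n-P)(g1_A)|\le Cm(nm)^{-2/d}\log n$ for all $g\in\mathcal G(B)$.*

*Proof.* Increasing $M$ if necessary, suppose that $N=nm\ge\log^5n$. By the theorems of John and Bronshtein [4], the convex subsets of $B$ are covered by $\exp(C\delta^{-(d-1)/2})$ brackets of volume $\delta|B|$. When $d=1$, read $d=2$ in this bound and in the rest of the proof of (a).

Let $\delta_j=2^{-j}$ for $0\le j\le J$, where $\delta_J\asymp N^{-2/(d+1)}$. Chain along the upper brackets of $K$, and separately along the lower ones. The $j$th increment is bounded by one and has variance at most $3\delta_jm$. Put $t_j=C(\delta_j^{-(d-1)/2}+\log n)$. Bernstein's inequality and a union bound show that $|(P_n-P)K|/m$ is at most

$$\delta_J+C\sum_j\Big(\sqrt{\frac{\delta_jt_j}N}+\frac{t_j}N\Big)\le C\Big[\delta_J+\frac1{\sqrt N}\sum_j\delta_j^{(3-d)/4}+\sqrt{\frac{\log n}N}+\frac{\log^2n}N\Big]\le C\epsilon(m).$$

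For (b), the class $\mathcal G(B)$ has uniform $\delta$-nets of size $\exp(C\delta^{-d/2})$, again by [4]. Take $\delta_J\asymp N^{-2/d}$ and $t_j=C(\delta_j^{-d/2}+\log n)\le CN$. The increments are now bounded by $3\delta_j$, and the same argument gives $\delta_J+C\sum_j\delta_j\sqrt{t_j/N}\le CN^{-2/d}\log n$. □

Suppose that $g_1,g_2$ are quasi-concave on a convex set $B'\subset B$, with values in a common interval of length $h$. Integrating (a) over their level sets gives

$$|(P_n-P)[(g_1-g_2)1_{B'}]|\le ChD(m). \tag{3.2}$$

**Lemma 2.** *With high probability, $P_nK\le PK+CD(M|K|)$ for every convex $K$ with $M|K|\le\sqrt n$.*

*Proof.* This is trivial if $K$ contains at most $d$ observations. Otherwise, let $T$ be a simplex of largest volume spanned by observations in $K$. By maximality, all observations in $K$ lie in the simplex $T'$ on which the barycentric coordinates relative to $T$ are at least $-1$. Moreover, $|T'|=(d+2)^d|T|\le C|K|$.

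For each choice of $d+1$ observations, condition on them and apply Lemma 1(a) to $T'$ and the remaining observations, with $k=d+3$. A union bound over the choices completes the proof, since $P_nK=P_n(K\cap T')$. □

**Theorem 3.1.** *If $f$ is any bounded density, then $\hat M\le(1+Cr)M$ with high probability. In particular, with probability one this holds for all large $n$.*

*Proof.* Suppose that $z=\hat M/M\ge1$. Let $K=\{\hat f\ge e^{-r}\hat M\}$ and $m=M|K|$. By (2.2), $cr^d/z\le m\le e$. Lemma 2, applied to the level sets of $w_r$, gives $P_nw_r\le M\int w_r+CrD(m)$. So, by (2.3), (2.4) and (3.1),

$$ze^{-r}\le1+CD(m)/m\le1+Crz.$$

Solving for $z$ gives the bound, and the Borel–Cantelli lemma gives the last assertion. □

For the rest of this section, $f=e^\varphi$ is log-concave. By equivariance, (2.2) and John's theorem, we may suppose that

$$M=1,\qquad B(0,c)\subset\{\varphi\ge-1\}\subset B(0,C), \tag{3.3}$$

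where $B(x,\rho)$ denotes a closed ball. For $t\ge1$ we then have $\{\varphi\ge-t\}\subset B(0,Ct)$ and $P\{\varphi<-t\}\le Ct^de^{-t}$. So, with $R=C\log n$, the following hold with high probability:

- $\varphi(x)\ge-R$ and $|x|\le R$ on $S_n$, and $\hat f\le2$;
- the conclusion of Lemma 2;
- Lemma 1(a) for all dyadic cubes with side in $[1/(2n),1]$ that meet $B(0,R)$.

The next two lemmas are deterministic on this event.

**Lemma 3.** *If $\ell\ge\varphi$ is affine, $a>0$, and $x\in K=\{u>\ell+a\}$, then $\min(a,1)\hat f(x)\le L\epsilon(|K|)$.*

*Proof.* Let $w=(u-\ell-a)_+$. Then $-w$ is admissible, and $f\le e^{-a}\hat f$ on $K$. So

$$(1-e^{-a})\int w\hat f\le(P_n-P)w\le CD(|K|)\sup w.$$

On $K$ we have $-R\le u\le1$. If $y\in K$ and $y'=x+(y-x)/(R+1)$, then concavity gives $u(y')\ge u(x)-1$ and $w(y')\ge w(y)/(R+1)$. Hence $\int w\hat f\ge\hat f(x)\int w/L$. Now use (2.3), the last part of (3.1), and $\hat f\le2$. □

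**Lemma 4.** *Fix $A\ge1$. Suppose that $B(x_0,\rho)\subset S_n$, $1/n\le\rho\le1$, $H>0$, and*

$$\varphi(x_0)\ge-1,\qquad u(x_0)\le\varphi(x_0)-2H,\qquad u\ge u(x_0)-AH\ \text{ on }B(x_0,\rho).$$

*Then $\bar H:=\min(H,1)\le L\epsilon(\rho^d)$.*

*Proof.* Take $x_0$ as origin. Suppose that $\bar H\ge L_0\epsilon(\rho^d)$, where $L_0$ is a large power of $\log n$.

For $0<y\le H$, let $\psi=\psi_y$ be the least concave majorant of $u$ with $\psi(0)\ge u(0)+y$. Let $\Delta=\Delta_y$ equal $\psi-u$ on $S_n$ and zero elsewhere. This function is admissible. Each ray from the origin has a point $z\in S_n$ such that $\psi$ is affine on $[0,z]$ and $\Delta$ vanishes from $z$ onwards. On $[0,1]$, the function $t\mapsto\Delta(tz)$ is convex and decreases from $y$ to $0$. We estimate both sides of (2.1).

*The left side.* Let $\eta=c_1R^{-d}$, with $c_1$ small. We claim that

$$(\hat f-f)(tz)\le2\eta\bar H(1-t)^{-d\beta},\qquad0\le t<1. \tag{3.4}$$

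Put $x=tz$, $\tau=1-t$ and $a=u(x)-\varphi(x)$. Since $(\hat f-f)(x)\le\min(a,1)\hat f(x)$, we may suppose that $a>\eta\bar H$. The function $\psi-\varphi$ is convex on $[0,z]$. It is at most $-H$ at $0$, at least $a$ at $x$, and at most $R+1$ at $z$. Therefore $\tau H\le R+1$. So the number $\tau'=\eta\tau/[3(A+1)(R+1)]$ satisfies $\tau'\le\tau$ and $(A+1)\tau'H\le a/3$.

Let $\ell$ support $\varphi$ at $x$, and let $x'=(1-\tau')z$. The function $\psi-\ell$ is affine and increasing on $[0,z]$, so it is at least $a$ at $x'$. On the ball $B(x',\tau'\rho)=(1-\tau')z+\tau'B(0,\rho)$, concavity gives $u\ge\psi(x')-(A+1)\tau'H$. On half of this ball $\ell\le\ell(x')$. Thus $\{u>\ell+a/2\}$ contains $x$ and has volume at least $c(\tau'\rho)^d$. Lemma 3 gives $(\hat f-f)(x)\le L\tau^{-d\beta}\epsilon(\rho^d)$, which proves (3.4).

For $t\le3/R$ we have $\varphi(tz)\ge-4$. If $\psi\ge\varphi$ at $z/R$, then convexity would give $\psi-\varphi\ge2H$ at $3z/R$. Then $u-\varphi\ge H$ there, contrary to (3.4). So $\psi<\varphi$ at $z/R$. For $t\le1/(2R)$ it follows that $(\varphi-u)(tz)\ge H/2$, and hence that $(f-\hat f)(tz)\ge c\bar H$.

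Let $I=\int_0^1\Delta(tz)t^{d-1}dt$. By monotonicity, the range $t\le1/(2R)$ contributes at least $(2R)^{-d}I$ to this integral. For $t\ge1/2$, convexity gives $\Delta(tz)\le2(1-t)\Delta(z/2)\le C(1-t)I$. Since $d\beta<2$,

$$\int_0^1\Delta(tz)(1-t)^{-d\beta}t^{d-1}dt\le CI.$$

Integrating over the rays, and using the smallness of $c_1$, we obtain

$$\int\Delta_y(f-\hat f)\ge cR^{-d}\bar H\int\Delta_y,\qquad 0<y\le H. \tag{3.5}$$

*The right side.* Let $u^*(p)=\sup_x[u(x)-p\cdot x]$. Then

$$u(x)=\inf_p[p\cdot x+u^*(p)],\qquad\psi(x)=\inf_p\big[p\cdot x+\max\{u^*(p),u(0)+y\}\big].$$

Since $u^*(p)\ge u(0)-AH+\rho|p|$, the open convex set $U=\{u^*<u(0)+y\}$ lies in the ball of radius $\Lambda=(A+1)H/\rho$. Restrict both infima to this ball, and call the resulting concave $\Lambda$-Lipschitz functions $\bar u$ and $\bar\psi$.

Then $\Delta=\bar\psi-\bar u$ everywhere. Indeed, if the infimum defining $\bar u(x)$ is attained outside $U$, then $\bar\psi(x)=\bar u(x)$ and $\psi(x)=u(x)$. If it is attained in $U$, it is a global minimum, and the infimum defining $\psi(x)$ is attained in the closure of $U$. In that case $\bar u(x)=u(x)$ and $\bar\psi(x)=\psi(x)$.

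Let $N(y)$ count the dyadic cubes with side in $(\rho/2,\rho]$ that meet $\{\Delta_y>0\}$. By (3.2),

$$(P-P_n)\Delta_y\le CHD(\rho^d)N(y). \tag{3.6}$$

The function $N$ is non-decreasing and lies between $1$ and $(CRn)^d$. So, with $J=\lceil C\log n\rceil$, two consecutive values $y'<y$ among $H/J,2H/J,\dots,H$ satisfy $N(y)\le2N(y')$.

If $\Delta_{y'}(x)>0$, then $\psi_{y'}$ is affine on $[0,x]$, and so $\Delta_y(x/2)\ge H/(2J)$. By the Lipschitz bound, $\Delta_y\ge H/(4J)$ on $B(x/2,c\rho/J)$. Choose one such $x$ in each of the $N(y')$ cubes. The resulting balls have bounded overlap, so $\int\Delta_y\ge H\rho^dN(y)/L$.

Now (2.1), (3.5), (3.6) and (3.1) give $\bar H\le L\epsilon(\rho^d)$, with $L$ independent of $L_0$. This is a contradiction when $L_0$ is large. □

**Theorem 3.2.** *If $f$ is log-concave, then $\hat M\ge(1-Lr)M$ with high probability.*

*Proof.* Let $s=L_1r$, where $L_1$ is a large power of $\log n$, and let $x^*$ be a mode of $f$. By (3.3), $\varphi\ge-s$ on the ball $(1-s)x^*+sB(0,c)$. With high probability, $S_n$ contains the concentric ball $B$ of half the radius. For this it suffices that a fixed number of cubes, each of probability at least $cs^d$, be occupied.

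Suppose that $\hat M<e^{-2s}$, so that $E=-u\ge2s$ everywhere. Since $\sum u(X_i)\ge\sum\varphi(X_i)\ge-nR$, we have $E\le nR$ at the observations, and hence on $S_n$. Let $q=13d$, and let $x_0$ maximize $E(x)\operatorname{dist}(x,\partial B)^q$ over $B$. Put $\rho=\operatorname{dist}(x_0,\partial B)/2$ and $H=E(x_0)/4$.

Then $1/2\le H/s\le n^2$, and comparison with the center of $B$ gives $\rho\ge cs(s/H)^{1/q}\ge1/n$. Also $\varphi(x_0)-u(x_0)\ge2H$, and $E\le2^qE(x_0)$ on $B(x_0,\rho)$. So Lemma 4 applies with $A=2^{q+2}$ and gives

$$\min(H,1)\le L\epsilon(\rho^d)\le Lr(H/s)^{2/q},$$

with $L$ independent of $L_1$. If $H\le1$, this implies $s\le Lr$, which is false for large $L_1$. If $H>1$, it implies $1\le Lrn^{4/q}$, which is false because $r\le Ln^{-1/(3d)}$. □

## 4. The artifact

Here we prove: *if $d\ge4$, then the order $r$ in Theorem 3.1 is attained by log-concave densities.* As usual in a worst-case bound, these densities depend on $n$.

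Let $Q=[0,1]^d$ and $\sigma(x)=x_1+\dots+x_d$. Round off one corner of $Q$ by putting

$$\Omega=\Big\{x\in Q:\sum_i\sqrt{x_i}\ge\tfrac12\sqrt r\Big\},\qquad f=Me^{-(\sigma-r)_+}1_\Omega, \tag{4.1}$$

where $M$ is the normalizing constant. Then $\Omega$ is convex, $Q\setminus\Omega\subset\{\sigma<r/4\}$, and $f$ is log-concave with maximum $M\in[1,C]$.

The convex hull misses a fraction of order $r$ of the flat top $\Omega\cap\{\sigma\le r\}$. We show that the NPMLE makes up for the missing volume by rising, and not by moving the mass elsewhere.

Let $\ell=\log M+r-\sigma$ and $v=u-\ell$. The function $v$ is concave, $c\le e^\ell\le C$ on $Q$, and

$$f-\hat f=e^\ell\big(e^{-(r-\sigma)_+}-e^v\big)\ \text{ on }\Omega,\qquad nr^d=r^{-(d+1)/2}. \tag{4.2}$$

**Lemma 5.** *There is a $\gamma=\gamma(d)>0$ such that, with probability tending to one,*

$$|(\Omega\cap\{\sigma<r/3\})\setminus S_n|\ge cr^{d+1}\qquad\text{and}\qquad v\le b:=rn^{-\gamma}\ \text{ on }Q.$$

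*Proof.* The boundary of $\Omega/r$ contains a fixed compact patch of the surface $\sum\sqrt{x_i}=1/2$ on which the curvature is positive. So, for small $\delta$, half-spaces cut from $\Omega/r$ at least $c\delta^{-(d-1)}$ disjoint caps, each of volume $\asymp\delta^{d+1}$ and contained in $\{\sigma<1/3\}$.

Take $\delta=\sqrt r$. By (4.2), the corresponding caps of $\Omega$ have probability $\asymp1/n$, so each is free of observations with probability at least $c$. These events are pairwise negatively correlated. By Chebyshev's inequality, a fixed fraction of the caps are empty with probability tending to one. Empty caps are disjoint from $S_n$, and their total volume is then at least $cr^d\delta^2=cr^{d+1}$.

For the second assertion, note that $\hat f\le C$ by Theorem 3.1. Apply (3.2) on $\Omega$, followed by $\log t\le2(\sqrt t-1)$. This gives

$$0\le P_n\log\frac{\hat f+n^{-2}}f\le-\int\Big(\sqrt{\hat f}-\sqrt f\Big)^2+\frac2n+Cn^{-2/(d+1)}\log n.$$

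Let $b_0=C_1n^{-1/(d+1)}\sqrt{\log n}$. Since $f=e^\ell$ on $Q\cap\{\sigma\ge r\}$, the set $Z=\{x\in Q:\sigma<r\text{ or }|v|>b_0\}$ has volume at most $2^{-d-2}$ when $C_1$ is large. So, given $x\in Q$, there is a $y\in Q$ such that neither $y$ nor $(x+y)/2$ lies in $Z$. Concavity gives $v(x)\le3b_0$. This suffices, because $1/(d+1)>2/(3d+1)$. □

Write $\bar x_i=\min(x_i,1-x_i)$ and $\pi(x)=\prod_i\bar x_i$. Divide $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le\lceil\log_2n\rceil$. Taking products divides $Q$ into at most $L$ boxes, which we call cells. In a cell of volume greater than $1/n$, the $i$th side is at most $\bar x_i$ at every point $x$ of the cell. So, for $\omega\ge1/n$, every cell that meets $\{\pi\le\omega\}$ has volume at most $\omega$.

We work on the event where the following hold:

- the conclusions of Lemma 5;
- Lemma 1(a) for every cell $B$, and Lemma 1(b), with $A=B\cap\{\sigma\ge r/3\}$, for every cell of volume at least $m_0$;
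- $|(P_n-P)\{\sigma<r/3\}|\le r^{d+9/8}$.

By (4.2), the variable in the last item has standard deviation at most $Cr^{d+(d+1)/4}\le Cr^{d+5/4}$. So the probability of the event tends to one. The rest of the argument is deterministic.

Let $h$ be a fixed positive multiple of $r$. Let $\psi$ be the least concave majorant of $\max(v,-h)$ on $Q$, and put

$$\Delta_h=\min(\psi-v,h),\qquad W(h)=|\{x\in Q:v(x)<-h\}|.$$

Then $-h\le\psi\le b$ and $0\le\Delta_h\le h$, with $\Delta_h=h$ wherever $v\le-2h$. Since $v+\Delta_h=\min(\psi,v+h)$ is concave, $\Delta_h$ is admissible. Moreover,

$$\Delta_h=\max\{\min(\psi,v+h),-h\}-\max\{v,-2h\} \tag{4.3}$$

is a difference of quasi-concave functions with values in $[-2h,h]$.

**Lemma 6.** *Let $h'=h/(4d+1)$ and $\omega\ge\max\{2W(h'),r^d\}$. Then $\Delta_h$ vanishes on $\{\pi>\omega\}$, and for $2h\le H\le1$,*

$$H\,|\{x\in\Omega:v(x)<-H\}|\le Lr\omega\big[n^{-\gamma}+(r^d/\omega)^\beta\big]. \tag{4.4}$$

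*Proof.* If $v(y)<-h'$, then by concavity $v<-h'$ on at least half of any box in $Q$ centered at $y$. Hence $\pi(y)\le W(h')$.

Let $\pi(x)>\omega$. Moving one coordinate of $x$ halfway to $0$ or to $1$ reduces $\pi$ by a factor of at most two. So $v\ge-h'$ at $x$ and at these $2d$ points. Let $p$ be a supergradient of $v$ at $x$. Since $v(x)\le b\le h'$, we get $p_i(y_i-x_i)\ge-4h'$ for all $y_i\in[0,1]$. The supporting plane at $x$ is therefore at least $-(4d+1)h'=-h$ throughout $Q$. It majorizes $\psi$, and so $\Delta_h(x)=0$.

By (4.2), $f-\hat f\ge cH1_{\{v<-H\}}-Cb-Cr1_{\{\sigma<r\}}$ on $\Omega$. Both densities vanish off $\Omega$. So

$$\int\Delta_h(f-\hat f)\ge h\big[cH|\Omega\cap\{v<-H\}|-Lb\omega-Cr^{d+1}\big].$$

On the other hand, (4.3) and (3.2), summed over the cells that meet $\{\pi\le\omega\}$, give $(P-P_n)\Delta_h\le LhD(\omega)$. Now (4.4) follows from (2.1) and (3.1), since $r^{d+1}\le r\omega(r^d/\omega)^\beta$. □

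**Theorem 4.1.** *For $d\ge4$ there is a $\theta=\theta(d)>0$ such that, for the densities (4.1),*

$$\lim_{n\to\infty}\Pr\big\{\hat M\ge(1+\theta n^{-2/(3d+1)})M\big\}=1.$$

*Proof.* Fix $0<\eta<\gamma$ so small that $n^{5\eta}r^{1/d}\le1$.

First we localize the test function. Consider the statement that, for every fixed $t>0$, $W(tr)\le r^dn^\kappa$ for all large $n$. It is trivial when $r^dn^\kappa=1$. Suppose that it holds for some $\kappa\ge\eta$. Then (4.4), with $\omega=2r^dn^\kappa$ and $H=2h$, gives

$$W(2h)\le|Q\setminus\Omega|+Lr^dn^{\kappa-\beta\eta}\le r^dn^{\kappa-\beta\eta/2}.$$

After finitely many steps, the statement holds with $\kappa=\eta$.

From now on let $h=r/4$, $\Delta=\Delta_h$, $\omega=2r^dn^\eta$ and $H=rn^{3\eta}$. By Lemma 6, $\Delta$ vanishes on every cell of volume greater than $\omega$, and

$$|\Omega\cap\{v<-H\}|\le Lr^dn^{-2\eta}. \tag{4.5}$$

Next we show that

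$$(P-P_n)\big(\Delta1_{\{\sigma\ge r/3\}}\big)=o(r^{d+2}). \tag{4.6}$$

By (4.3) and (3.2), the cells of volume less than $r^dn^{-\eta}$ contribute at most $LrD(r^dn^{-\eta})=o(r^{d+2})$.

Let $B$ be a cell with $r^dn^{-\eta}\le|B|\le\omega$, and let $x\in A=B\cap\{\sigma\ge r/3\}$. Suppose that $|y_i-x_i|\le\bar x_i/8$ for all $i$. The box centered at $y$ with half-sides $\bar x_i/8$ lies in $Q\cap\{\sigma\ge r/4\}\subset\Omega$, and its volume is at least $4^{-d}|B|$. If $v(y)<-H$, then $v<-H$ on half of this box, contrary to (4.5).

So both $v$ and $v+\Delta$ lie in $[-H,H]$ at all such $y$. Their supergradients $p$ at $x$ therefore satisfy $|p_i|\bar x_i\le16H$. Taking the infimum of the supporting planes at points of $A$ shows that each of the two functions agrees on $A$ with $CH$ times a member of $\mathcal G(B)$. By Lemma 1(b) and (4.2), these cells contribute at most

$$LH\omega(nr^d)^{-2/d}\le Ln^{4\eta}r^{d+2+1/d}=o(r^{d+2}).$$

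This proves (4.6).

Finally, suppose that $\hat M\le(1+\theta r)M$, where $\theta\le1/6$. On $\{\sigma<r/3\}$ we then have $v\le\theta r-2r/3\le-2h$, so $\Delta$ equals the constant $h$ there. With (4.6) and the third property of our event, this gives

$$(P-P_n)\Delta=o(r^{d+2}).$$

Now consider the other side of (2.1). On the missed set in Lemma 5, $\Delta(f-\hat f)=hM$. Elsewhere on $\{\sigma<r\}$ we have $f-\hat f\ge-\theta rM$, and on $\{\sigma\ge r\}$ we have $f-\hat f\ge-Cb$. Thus

$$\int\Delta(f-\hat f)\ge cr^{d+2}-C\theta r^{d+2}-Lrb\omega=(c-C\theta-o(1))\,r^{d+2}.$$

For small $\theta$, this contradicts (2.1). □

The discontinuity of (4.1) is not essential. Convolution with a sufficiently concentrated Gaussian changes the law of the sample by at most $1/n$ in total variation and does not raise the maximum. So the theorem also holds for a sequence of smooth, positive log-concave densities.

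## 5. Comparisons

It remains to see how well other estimators can do. Let $s=(\log n/n)^{1/(d+2)}$ and $k=\lceil ns^d\rceil$. Let $V$ be the least volume of an ellipsoid that contains $k$ observations, and put $\tilde M=k/(nV)$. This is a version of the shortest-interval method of Venter [17].

**Theorem 5.1.** *If $f$ is log-concave, then $|\tilde M/M-1|\le Cs$ with high probability. Conversely, for every estimator $T$ there is a log-concave $f$ under which $|T/M-1|\ge cn^{-1/(d+2)}$ with probability at least $1/4$.*

*Proof.* Assume (3.3). Ellipsoids form a Vapnik–Chervonenkis class. So the relative deviation inequalities [3, Theorem 5.1] give, with high probability,

$$|P_nK-PK|\le C\big(\sqrt{s^{d+2}PK}+s^{d+2}\big)\quad\text{for all ellipsoids }K.$$

If $K$ contains $k$ observations, then $|K|\ge PK\ge(1-Cs)k/n$. In the other direction, the proof of Theorem 3.2 supplies a ball of probability at least $2k/n$ on which $\varphi\ge-Cs$. Shrink it until its probability is $(1+C_1s)k/n$, with $C_1$ large. It then contains at least $k$ observations and has volume at most $(1+Cs)k/n$. This proves the first assertion.

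For the second, let $f_t(x)\propto\exp(-\max\{|x|,t\})$. As $t\downarrow0$, the ratio of the maxima of $f_t$ and $f_0$ is $1-t+O(t^2)$, and their squared Hellinger distance is $O(t^{d+2})$. For $t=cn^{-1/(d+2)}$ with $c$ small, the two laws of the sample are within $1/2$ in total variation. So, under one of them, $T$ has relative error at least $t/4$ with probability at least $1/4$. □

Let $\mathcal R(T)=\sup_fE_f\min\{1,|T/M-1|\}$, where the supremum is over all log-concave densities on $\mathbb R^d$. The four theorems combine to give the following.

**Corollary 1.** *Up to logarithmic factors, $\inf_T\mathcal R(T)$ is of order $n^{-1/(d+2)}$, while $\mathcal R(\hat M)$ is of order $\max\{n^{-1/(d+2)},n^{-2/(3d+1)}\}$. So the height of the NPMLE is minimax rate optimal, up to logarithms, if and only if $d\le3$.*

We do not know whether the logarithms in Theorems 3.2 and 5.1, or those in $r_n$ for $d\le3$, can be removed.

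**Acknowledgments.** The chaining in Lemma 1(a) follows [14] and [12]. The likelihood argument in Lemma 5 adapts Lemmas 1 and 2 of [16], in the manner of [6] and [14]. Counting empty caps is a standard device for random polytopes; see [2]. Local perturbations are used to obtain uniform rates in [9] and, for least squares, in [19].
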